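# Dimension-Free Chance-Peak Estimation of Stochastic Differential Equations using the Moment-SOS Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the moment-Sum-of-Squares (SOS) relaxations used to bound the peak Value-at-Risk (VaR) of a polynomial Stochastic Differential Equation (SDE) converge at an algebraic rate that is independent of the number of states. The coupling may be dense and the noise degenerate, provided that each state equation has bounded degree and a bounded sum of absolute coefficients. With $m$ absorbing constraints, an order polynomial in $(m+1)/\delta$ suffices. Every feasible point then describes, up to Wasserstein distance $\delta$, the law of the state function at a true stopping time that respects the constraints up to $\delta$. For fixed $m$ and $\delta$, the tail-bound and Expected Shortfall (ES) programs are therefore approximated by Semidefinite Programs (SDPs) of size polynomial in the number of states. Polynomial growth of the order in $m$ and $1/\delta$ is necessary, and the result fails if the initial law is optimized.

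## 1 Introduction

The chance-peak problem of Miller, Tacchi, Sznaier and Jasour [1] asks how large the VaR of a state function $p(x)$ can become along a stochastic process. They bound it by two convex programs in occupation measures, one based on tail bounds and one on the ES. Both extend the linear program for optimal stopping in [2]. For polynomial data, the moment-SOS hierarchy gives guaranteed upper bounds that converge as the order $d$ grows.

An order-$d$ relaxation with $n$ states has size $n^{O(d)}$, so scalability depends on how fast $d$ must grow with $n$. No rate is given in [1], and the sequel [3] identifies the curse of dimensionality as a weakness of the method. The rates in [4, 5, 6] for related hierarchies have exponents or constants that depend on $n$. The exact decompositions in [7] require special sparsity. There is also a reason for pessimism: bounding a single cubic on the cube can require an order proportional to $n$ [8, 9].

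We show that the order need not grow with $n$ when the initial law is given. A pseudomoment functional behaves like a true measure on functions of few variables. We therefore build an auxiliary function by averaging the value functions of small random SDEs. Most equations of these SDEs have inaccurate coefficients, but the errors cancel. The main step, Lemma 5.2, proves this cancellation using only inequalities in few variables, so that the relaxation inherits it.

The small SDEs adapt the multilevel Picard scheme of [10], in the form used for McKean–Vlasov equations in [11]. Treating a relaxation as a family of local distributions is the Sherali–Adams viewpoint, which was combined with sampling for dense static problems in [12]. Dimension-free degree bounds for static optimization on the simplex appear in [13]. We also use the kernel-inversion argument found in [14].

The contributions are:

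- A rounding theorem that converts every feasible pseudomoment pair into a stopping time, with an error independent of $n$
- Dimension-free algebraic rates for the mean, tail-bound and ES hierarchies of [1]
- Lower bounds showing that accuracy, absorbing constraints and a free initial law each force the order to grow

The result differs from earlier work in two respects:

- It requires no sparsity, ellipticity or smoothness of the value function (compare [5, 6, 7])
- It concerns deterministic, guaranteed bounds, whereas the dimension-free stopping method of [15] returns Monte Carlo estimates

Section 2 reviews the programs, and Section 3 states the main theorem. Sections 4–6 develop local positivity, the sampled dynamics and the auxiliary function. Section 7 completes the proof. Section 8 treats noisy boundaries, Section 9 gives examples and lower bounds, and Section 10 concludes.

## 2 Preliminaries

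### 2.1 Notation

The integers from $a$ to $b$ are $a..b$, the Euclidean norm is $|\cdot|$, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. A polynomial $u$ with scalar or vector coefficients $u_\alpha$ has the submultiplicative norm $\|u\|=\sum_\alpha|u_\alpha|$.

By the Markov–Lukács theorem, a polynomial of degree at most $k$ that is nonnegative on $[a,b]$ equals $(z-a)s_1+(b-z)s_2$, where $s_1,s_2$ are SOS of degree at most $k$.

### 2.2 Risk Measures

For a law $\psi$ on $[-1,1]$, $r\ge0$ and $\epsilon\in(0,1]$, define

$$\mathrm{TB}_r(\psi)=\mathrm{mean}(\psi)+r\,\mathrm{std}(\psi),$$

$$\mathrm{ES}_\epsilon(\psi)=\max\{\langle z,\nu\rangle:0\le\epsilon\nu\le\psi,\ \langle1,\nu\rangle=1\}=\min_a\{a+\langle(z-a)_+,\psi\rangle/\epsilon\}.$$

Both bound the $\epsilon$-VaR, the first when $r=\sqrt{1/\epsilon-1}$. The mean is the case $r=0$.

The Wasserstein distance $\mathcal W(\psi,\psi')$ is the maximum of $\langle\varphi,\psi-\psi'\rangle$ over 1-Lipschitz $\varphi$ with $\varphi(0)=0$. If $\mathcal W(\psi,\psi')\le\delta$, an optimal coupling gives

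$$|\mathrm{ES}_\epsilon(\psi)-\mathrm{ES}_\epsilon(\psi')|\le\delta/\epsilon,\qquad|\mathrm{TB}_r(\psi)-\mathrm{TB}_r(\psi')|\le\delta+r\sqrt{2\delta}.\tag{1}$$

### 2.3 Stochastic Processes and Occupation Measures

Scale the time horizon to 1 and consider

$$dx=f(t,x)\,dt+g(t,x)\,dW,\qquad x(0)\sim\mu_0,$$

where the Wiener process $W$ has any finite dimension. With $g_i$ the $i$-th row of $g$, the generator is

$$\mathcal Lv=\partial_tv+\sum_if_i\partial_iv+\tfrac12\sum_{i,k}(g_i\cdot g_k)\partial_i\partial_kv.$$

The state set and its inflations are

$$X^\delta=\{x\in[-1,1]^n:h_j(x)\ge-\delta,\ j\in1..m\},\qquad X=X^0.$$

The programs of [1] maximize $\mathrm{TB}_r$ or $\mathrm{ES}_\epsilon$ of the pushforward $p_\#\mu_\tau$. Their variables are nonnegative measures $\mu,\mu_\tau$ on $[0,1]\times X^\delta$ satisfying

$$\langle v,\mu_\tau\rangle=\langle v(0,\cdot),\mu_0\rangle+\langle\mathcal Lv,\mu\rangle$$

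for all smooth $v$. Denote their values by $p_r^*(\delta)$ and $p_c^*(\delta)$.

By Dynkin's formula, every stopping time $\tau\le1$ that keeps the process in $X^\delta$ gives a feasible pair. The values therefore bound the peak over deterministic times, and may exceed it.

### 2.4 The Moment-SOS Hierarchy

Let $\mathcal Q_d$ consist of the sums of SOS multiples of $1$, $t(1-t)$, $1-x_i^2$ and $h_j$, with each term of degree at most $2d$. An *order-$d$ pair* consists of linear functionals $\Lambda,\Lambda_\tau$ on $\mathbb R[t,x]$ that are nonnegative on $\mathcal Q_d$ and satisfy

$$\Lambda_\tau(v)=\langle v(0,\cdot),\mu_0\rangle+\Lambda(\mathcal Lv)\qquad(\deg v\le2d).\tag{2}$$

Every feasible point of the order-$d$ SDPs in [1] gives such a pair after an arbitrary linear extension. Further constraints, such as a redundant ball, only shrink the feasible set.

The tail-bound value $p^*_{r,d}$ maximizes $\Lambda_\tau(p)+r\sqrt{\Lambda_\tau(p^2)-\Lambda_\tau(p)^2}$. The ES value $p^*_{c,d}$ maximizes $\langle z,\nu\rangle$ over measures $\nu,\hat\nu\ge0$ on $[-1,1]$ with $\langle1,\nu\rangle=1$ and

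$$\langle z^k,\epsilon\nu+\hat\nu\rangle=\Lambda_\tau(p^k)\qquad(k\le2\lfloor d/\deg p\rfloor).$$

Univariate moment conditions are exactly SDP-representable, so nothing is lost by writing measures here.

**Lemma 2.1.** *Write $z=(t,x)$.*

*(i) Every scalar polynomial $u$ satisfies $\|u\|+u\in\mathcal Q_{\deg u}$.*

*(ii) Every product of $k$ factors $1\pm z_i/2$, with repetitions allowed, lies in $\mathcal Q_{20k^2}$.*

*Proof.* Note that $1-t^2=(1-t)^2+2t(1-t)$. For (i), use

$$1\pm z^\alpha=\tfrac12(1\pm z^\alpha)^2+\tfrac12(1-z^{2\alpha}),$$

and telescope $1-z^{2\alpha}$ into squared monomials times the polynomials $1-z_i^2$.

For (ii), let $s$ be the degree-$10k$ Taylor polynomial of $\sqrt{3/4\pm z_i/2}$. The full series has norm at most 2, and its tail has norm at most $2(2/3)^{10k}$. Hence each factor differs from its $1/4+s^2$ by at most $8(2/3)^{10k}$ in norm, and both have norm at most 2. The two products differ by a polynomial $u$ with

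$$\deg u\le20k^2,\qquad\|u\|\le4k2^k(2/3)^{10k}\le4^{-k}.$$

Now $\prod(1/4+s^2)-4^{-k}$ is SOS, and (i) applies to $4^{-k}+u$. ∎

Taking $v=1$ and $v=t$ in (2) gives $\Lambda_\tau(1)=1$ and $0\le\Lambda(1)\le1$.

## 3 Problem Statement and Main Result

### 3.1 Assumptions

Define

$$\sigma_\delta=1\wedge\inf\{t:\ h_j(x(t))\le-\delta\text{ for some }j\}.$$

Let $\mathcal T_\delta$ be the set of stopping times $\tau\le\sigma_\delta$, with independent randomization allowed. We assume:

- **A1.** The polynomials $f,g,p,h_j$ have degree at most $q\ge1$. For all $i$ and $j$, $\|f_i\|+\|g_i\|\le L$, $\|p\|\le1$ and $\|h_j\|\le1$.
- **A2.** The initial law $\mu_0$ is a given probability measure on $X$.
- **A3.** For some $\bar\delta\in(0,1/2]$, almost surely $x(t)\in[-1,1]^n$ for all $t\le\sigma_{\bar\delta}$.

Thus the $h_j$ are the constraints that can absorb the process, while the cube records a priori bounds. One may take $m=0$ when trajectories stay in the cube. Any compact state set with a ball constraint satisfies A3 after scaling, if all of its constraints are listed among the $h_j$.

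Throughout, $C$ denotes constants that depend only on $q$ and $L$.

### 3.2 Rounding Theorem

A law $\psi$ on $[-1,1]$ is *compatible* with an order-$d$ pair if $\langle z^k,\psi\rangle=\Lambda_\tau(p^k)$ for all $k\le d/q$.

**Theorem 3.1.** *There are an absolute constant $c$ and a constant $C=C(q,L)$ with the following property. Assume A1–A3, let $0<\delta\le\bar\delta$, and let*

$$d\ge C\left(\frac{m+1}{\delta}\right)^c.\tag{3}$$

*For every law $\psi$ compatible with an order-$d$ pair, there is $\tau\in\mathcal T_\delta$ such that*

$$\mathcal W\big(\psi,\ \mathrm{law}\ p(x(\tau))\big)\le\delta.$$

**Corollary 3.2.** *Under the same conditions,*

$$p_c^*(0)\le p^*_{c,d}\le p_c^*(\delta)+\delta/\epsilon,\qquad p_r^*(0)\le p^*_{r,d}\le p_r^*(\delta)+\delta+r\sqrt{2\delta}.$$

*If $m=0$, then $X^\delta=X$. The two errors are then $O(d^{-1/c}/\epsilon)$ and $O((1+r)d^{-1/(2c)})$, uniformly in the numbers of states and noises.*

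*Proof.* The lower bounds hold because the SDPs are relaxations. In the ES program, $\psi=\epsilon\nu+\hat\nu$ is compatible and the objective is at most $\mathrm{ES}_\epsilon(\psi)$.

For the tail-bound program we may assume $d\ge2q$. Lemma 2.1 and Markov–Lukács give $\Lambda_\tau(u(p))\ge0$ whenever $u\ge0$ on $[-1,1]$ and $\deg u\le d/q$. Riesz extension yields a compatible $\psi$, and the objective equals $\mathrm{TB}_r(\psi)$. Apply Theorem 3.1 and (1) in both cases. ∎

### 3.3 Normal Form

Adjoin the functions $t$, $1$, $p$, $h_1,\dots,h_m$ and $(1-t)/2$ as new states, and count the last as an additional absorbing constraint. This does not change $\sigma_\delta$. By Itô's formula, the enlarged SDE is autonomous, has degree at most $3q$, and has row norms at most $C$. The constant state pads every monomial to degree exactly $3q$.

Define the functionals on the enlarged variables by substitution. The chain rule preserves (2). Every adjoined function $u$ satisfies $1-u^2\in\mathcal Q_{2q}$ by Lemma 2.1, and $(1-t)/2\in\mathcal Q_1$. An order-$d$ pair therefore gives a pair of order $\lfloor d/q\rfloor-2$ for the enlarged system.

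After renaming $n,m,q,L,d$, we may assume:

- The states are $x_0,\dots,x_n$, with $p=x_0$ and $h_j=x_j$ for $j\in1..m$. Along trajectories, $x_m(t)=(1-t)/2$.
- The law $\psi$ matches $\Lambda_\tau(x_0^k)$ for $k\le d$.
- For each $i$ there is a finitely supported law $\pi_i$ on triples $(a,b,J)$, with $|a|+|b|\le L$ and $J\in(0..n)^q$, such that

$$(f_i,g_i)(x)=\mathbb E_{\pi_i}[(a,b)\,x_{J_1}\cdots x_{J_q}].$$

For the last property, choose each monomial with probability proportional to $|f_{i,\alpha}|+|g_{i,\alpha}|$.

Fix a smooth compactly supported $\chi$ equal to the identity on $[-2,2]$, and put $\Gamma(y)=\prod_{k=1}^q\chi(y_k)$. Let $Z^x$ solve the globally Lipschitz SDE

$$dZ_i=\mathbb E_{\pi_i}[\Gamma(Z_J)(a\,ds+b\cdot dW)],\qquad Z(0)=x.\tag{4}$$

Started from $\mu_0$, it agrees with the original process up to $\sigma_\delta$ by A3.

## 4 Local Positivity

Functions of $z=(t,x)$ are now considered on the box $[-2,2]^{n+2}$. A function is *$S$-local* if it depends on at most $S$ variables. Let $\|F\|_*$ be the sum of the sup norms of all partial derivatives of orders 1, 2 and 3, indexed by ordered tuples of variables.

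The Bernstein operator is $\mathcal B_NF(z)=\mathbb EF(\hat z)$, where the coordinates

$$\hat z_i=-2+\frac4N\,\mathrm{Bin}\Big(N,\frac{2+z_i}4\Big)$$

are independent. Each has mean $z_i$ and variance at most $4/N$. Define

$$\lambda=\Lambda\circ\mathcal B_N,\qquad\lambda_\tau=\Lambda_\tau\circ\mathcal B_N.$$

**Lemma 4.1.** *Let $N\ge2$ and $d\ge20S^4(N+2q)^8$.*

*(i) The functionals $\lambda$ and $\lambda_\tau$ are nonnegative on nonnegative $S$-local functions.*

*(ii) Every smooth $(S-2q)$-local function $\Psi$ satisfies*

$$\|\mathcal B_N\Psi-\Psi\|_\infty+|\Lambda(\mathcal L\mathcal B_N\Psi)-\lambda(\mathcal L\Psi)|\le C\|\Psi\|_*/\sqrt N.$$

*Proof.* If $F\ge0$ is $S$-local, then $\mathcal B_NF$ is a nonnegative combination of products of at most $SN$ factors $1\pm z_i/2$. Lemma 2.1 gives (i). The same argument applies with $N'=S(N+2q)^4$ in place of $N$.

Next consider polynomials $D$ in $S$ fixed variables, of degree at most $N+2q$ in each. The operator $\mathcal B_{N'}$ preserves this space. Taylor's formula, applied one variable at a time, and Markov's polynomial inequality give

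$$\|\mathcal B_{N'}D-D\|_\infty\le\frac2{N'}\sum_i\|\partial_i^2D\|_\infty\le\tfrac12\|D\|_\infty.$$

Hence $D=\mathcal B_{N'}D'$ for some $D'$ in the space with $\|D'\|_\infty\le2\|D\|_\infty$. Positivity yields

$$|\Lambda(D)|\le2\|D\|_\infty.\tag{5}$$

Write $\mathcal L=\sum_\gamma c_\gamma\partial^\gamma$, where $|\gamma|\in\{1,2\}$, $\deg c_\gamma\le2q$ and $\|c_\gamma\|\le C$. On $[0,1]$, differentiation of a Bernstein polynomial gives

$$(B_NF)^{(j)}(z)=\frac{N!}{(N-j)!N^j}\,\mathbb EF^{(j)}\Big(\frac{\mathrm{Bin}(N-j,z)+u_1+\dots+u_j}N\Big),$$

with independent uniform $u_k\in[0,1]$. Rescale and apply this in each variable. For $|\alpha|\le2q$, both terms of

$$D=x^\alpha\partial^\gamma\mathcal B_N\Psi-\mathcal B_N(x^\alpha\partial^\gamma\Psi)$$

are then within

$$CN^{-1/2}\Big(\|\partial^\gamma\Psi\|_\infty+\sum_i\|\partial_i\partial^\gamma\Psi\|_\infty\Big)$$

of $x^\alpha\partial^\gamma\Psi$. Apply (5), and sum over the monomials of $c_\gamma$ and over $\gamma$. The remaining bound in (ii) follows from $\mathbb E|\hat z_i-z_i|\le2/\sqrt N$. ∎

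The functionals $\lambda$ and $\lambda_\tau$ are finite signed combinations of point evaluations, so they commute with expectations. This gives the following rule for both.

**Local principle.** Let $\theta$ be random, with a law that does not depend on $(t,x)$. If $F'_\theta-F_\theta$ is nonnegative and $S$-local for every $\theta$, then $\lambda(\mathbb EF_\theta)\le\lambda(\mathbb EF'_\theta)$.

## 5 Sampled Dynamics

### 5.1 The Forest SDE

Fix integers $M\ge8$ and $K\ge1$. A random *tree of level $k$ with label $i$* is defined recursively. Its root has level $k$ and label $i$. For each $\ell\in0..k-1$, make $M^{k-\ell}$ draws $(a,b,J)\sim\pi_i$. For each draw, attach:

- $q$ trees of level $\ell$ with labels $J_1,\dots,J_q$;
- if $\ell\ge1$, another $q$ trees of level $\ell-1$ with the same labels.

Every node with label $i$ also makes $M^K$ *spare draws* from $\pi_i$, to which nothing is attached. All draws use fresh randomness.

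Each node $\omega$ carries a scalar state. At a node of level $k$, it follows

$$dy_\omega=\sum_{\ell<k}M^{\ell-k}\sum_{\text{draws for }\ell}[\Gamma(y^+)-\Gamma(y^-)](a\,ds+b\cdot dW).\tag{6}$$

Here $y^+$ and $y^-$ are the root states of the two attached families, and $\Gamma(y^-)$ is omitted when $\ell=0$. States of level 0 are constant. All nodes share the same $W$.

The *forest* consists of $m+1$ independent trees of level $K$, labelled $0..m$. Its root states are written $y_0,\dots,y_m$. Let $Y^y$ be the solution of (6) from $y$, let $P_s$ be its semigroup, and let $\hat{\mathcal A}$ be its spatial generator. For $x\in\mathbb R^{n+1}$, the point $x^{\mathcal F}$ assigns $x_i$ to every node with label $i$.

By induction, a tree of level $k$ has at most $((2q+1)M)^k$ nodes. We may therefore fix

$$S\le C(m+1)(2q+1)^KM^{2K}\tag{7}$$

so that any $4q+m+1$ trees, including their spare draws, involve at most $S-2q-1$ coordinates of $x$.

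### 5.2 Smoothness

For a random field $F$ depending on $y$, and possibly on a time parameter, define

$$[F]_j=\sum_{\omega_1,\dots,\omega_j}\sup\|\partial_{\omega_1}\cdots\partial_{\omega_j}F\|_{L^{6/j}},\qquad j=1,2,3.$$

The forest is fixed here, and each supremum is over $y$ and time. Times in (6) range over $[0,6]$.

Suppose that the order-$j$ partial derivatives of $G$ are bounded by $\gamma_j$, and put $\Sigma_j=\sum_k[F_k]_j$. The chain rule and Hölder's inequality give, for $F=G(F_1,F_2,\dots)$,

$$[F]_1\le\gamma_1\Sigma_1,\quad[F]_2\le\gamma_1\Sigma_2+\gamma_2\Sigma_1^2,\quad[F]_3\le\gamma_1\Sigma_3+3\gamma_2\Sigma_1\Sigma_2+\gamma_3\Sigma_1^3.\tag{8}$$

**Lemma 5.1.** *There is $C_0=C_0(q,L)\ge2$, independent of $M$, such that $[Y_\omega]_j\le C_0^{jk}$ at every node of level $k$.*

*Proof.* The coefficients of (6) have bounded derivatives of all orders. The solution is therefore smooth in $y$ with values in every $L^r$, $r<\infty$, and may be differentiated under the integrals [16, Chapter 2]. The Burkholder–Davis–Gundy (BDG) inequality gives

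$$\Big[\int F\,(a\,ds+b\cdot dW)\Big]_j\le C[F]_j.$$

For each $\ell$, the weights in (6) sum to one. Induction and (8) give $[Y_\omega]_j\le1+C\sum_{\ell<k}C_0^{j\ell}$. This is at most $C_0^{jk}$ when $C_0\ge1+C$. ∎

### 5.3 Cancellation of Coefficient Errors

At $y=x^{\mathcal F}$, all terms of (6) with $\ell\ge1$ vanish. The coefficients $(\hat f_\omega,\hat g_\omega)$ there are the average of $(a,b)\Gamma(x_J)$ over the draws with $\ell=0$. They are zero at level 0. Let $(\check f_\omega,\check g_\omega)$ be the corresponding average over the spare draws.

For $\Delta\in[0,1]$ and an independent standard Gaussian vector $\zeta$, define two Euler steps:

$$\xi_\omega=x^{\mathcal F}_\omega+\Delta\hat f_\omega+\sqrt\Delta\,\hat g_\omega\cdot\zeta,\qquad\xi'_\omega=x^{\mathcal F}_\omega+\Delta\check f_\omega+\sqrt\Delta\,\check g_\omega\cdot\zeta.$$

Put $\eta=(2/M)^{K/2}$. Constants $C_M$ may depend on $q$, $L$ and $M$.

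**Lemma 5.2.** *Assume the order condition of Lemma 4.1. For every root $j$ and $s\in[0,6]$,*

$$\lambda\big(\mathbb E|Y_j^\xi(s)-Y_j^{\xi'}(s)|^2\big)\le C_M\eta^2.\tag{9}$$

*Moreover, for every $x$ in the box,*

$$\mathbb E|Y_j^{x^{\mathcal F}}(s)-Z_j^x(s)|^2\le C_M\eta^2.\tag{10}$$

*Proof.* Write $\mathbb E_\theta$ and $\mathrm{Var}_\theta$ for the mean and variance over the draws, with $(W,\zeta)$ fixed. If $V'$ is a copy of $V$ with fresh draws, then $\mathrm{Var}_\theta V=\frac12\mathbb E_\theta|V-V'|^2$. By the local principle, the following inequalities remain valid after applying $\lambda\mathbb E$:

$$\begin{gathered}0\le\mathrm{Var}_\theta V\le2\mathbb E_\theta V^2,\qquad(\mathbb E_\theta V)^2\le\mathbb E_\theta V^2,\\ \mathrm{Var}_\theta(V_1+V_2)\le2\mathrm{Var}_\theta V_1+2\mathrm{Var}_\theta V_2.\end{gathered}\tag{11}$$

Each use below involves at most $4q$ trees, so the locality requirement is met.

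Call the root process of a level-$k$ tree, started from either $\xi$ or $\xi'$, a *level-$k$ estimate*. Fix $\beta>0$ and set $e_0=1$. For $k\ge1$, let $e_k$ be the least number such that

$$\lambda\mathbb E|Y(s)-Y'(s)|^2\le e_k\exp(\beta s)\qquad(s\le6)$$

whenever $Y$ has level $k$, $Y'$ has level $k$ or $k-1$, their labels agree, and their draws are independent. Estimates of levels 0 and 1 are within $C$ of $x_i$ in $L^2$ for every outcome of the draws. Hence $e_1\le C$.

*One integral.* Consider

$$I(s)=\int_0^s[\Gamma(Y_J)-\Gamma(Y'_J)](a\,du+b\cdot dW),$$

where, given $(a,b,J)$, each of the $q$ pairs of estimates is of the type defining $e_\ell$. For fixed draws, Itô's isometry and the Lipschitz property of $\Gamma$ bound $\mathbb EI(s)^2$ by $C\int_0^s\mathbb E|Y_J-Y_J'|^2du$. This inequality is local, so

$$\lambda\mathbb EI(s)^2\le C\beta^{-1}e_\ell\exp(\beta s).\tag{12}$$

The bound also holds for the terms with $\ell=0$ in (6), whose second moments are at most $Cs$.

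*Variance.* The integrals belonging to different draws in (6) are independent under $\mathbb E_\theta$. At level $k\ge1$, the initial value averages at least $M^k$ independent draws. By (11) and (12), a level-$k$ estimate satisfies

$$\lambda\mathbb E\,\mathrm{Var}_\theta Y(s)\le C\Big(M^{-k}+\beta^{-1}\sum_{\ell<k}M^{\ell-k}e_\ell\Big)\exp(\beta s).\tag{13}$$

*Mean.* The sum in (6) telescopes under $\mathbb E_\theta$. For $k\ge1$, label $i$ and either starting rule,

$$\mathbb E_\theta Y(s)=x_i+\Delta f_i(x)+\sqrt\Delta\,g_i(x)\cdot\zeta+\mathbb E_\theta\int_0^s\Gamma(Y_J^{(k-1)})(a\,du+b\cdot dW).\tag{14}$$

Here $Y_J^{(k-1)}$ consists of level-$(k-1)$ estimates with the same starting rule. For a pair defining $e_k$ with $k\ge2$, the first three terms cancel. The difference of means is thus $\mathbb E_\theta I$, with $I$ as in (12) for $\ell=k-1$.

*Recursion.* Independence gives the identity

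$$\mathbb E_\theta|Y-Y'|^2=\mathrm{Var}_\theta Y+\mathrm{Var}_\theta Y'+(\mathbb E_\theta Y-\mathbb E_\theta Y')^2.$$

Combining it with (11)–(14) and $e_1\le C$, we obtain for $k\ge1$

$$M^ke_k\le CM+\frac{CM}\beta\sum_{\ell<k}M^\ell e_\ell.$$

Choose $\beta=CM$. Induction gives $e_k\le CM(2/M)^k$. Comparing both processes in (9) with one independent level-$K$ estimate proves (9).

For (10), take $\Delta=0$ and replace $\lambda$ by evaluation at $x$. The same recursion then holds at all levels. The variances decay geometrically, and the means are Cauchy in $L^2$, uniformly in $i$ and $s$. By (14), their limit solves (4) and so equals $Z^x$. Summing the geometric tail gives (10). ∎

**Remark 1.** Estimate (10) is a multilevel Picard bound of the kind proved in [11]. A proof by direct comparison with $Z^x$ cannot be used under $\lambda$, because $Z^x$ depends on all coordinates. This is why the proof of (9) compares estimates only with each other.

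## 6 Auxiliary Function

Fix a 1-Lipschitz $\varphi$ on $[-1,1]$ with $\varphi(0)=0$. Extend it by constants and mollify it to a 1-Lipschitz function $\tilde\varphi$ with $|\tilde\varphi|\le1$ and $|\tilde\varphi-\varphi|\le\delta$.

Choose a smooth $\vartheta:\mathbb R\to[0,2]$ that equals 2 below $-\delta/2$ and 0 above $-\delta/4$. Both $\tilde\varphi$ and $\vartheta$ can be taken with $j$-th derivatives bounded by $C\delta^{-j}$ for $j\le3$. Set

$$\Theta(y)=\sum_{j=1}^m\vartheta(y_j),\qquad R=\frac{(m+1)C_0^K}\delta,\qquad H=\lceil R^5\rceil,\qquad\kappa=\frac\delta H.$$

The function $\mathrm{smax}(a,b)=\kappa\log(e^{a/\kappa}+e^{b/\kappa})$ lies between $\max(a,b)$ and $\max(a,b)+\kappa$. Its partial derivatives of order $j\in1..3$ are bounded by $\kappa^{1-j}$.

Let $t_k=k/H$ for $k\in-3H..3H$. Given $t\in[-3,3]$ and a process $V=(V_0,\dots,V_m)$ adapted to $W$, put $s_k=t_k-t$. For $s_k\ge0$, define backwards

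$$\begin{aligned}\Phi_{3H}&=\tilde\varphi(V_0(s_{3H})),\\ \Phi_k&=\mathrm{smax}\big(\tilde\varphi(V_0(s_k)),\ \mathbb E_{s_k}\Phi_{k+1}-\Theta(V(s_k))\big).\end{aligned}\tag{15}$$

Here $\mathbb E_s$ conditions on $W$ up to time $s$. Let $G_t(V)=\mathbb E\Phi_k$ for the first $k$ with $s_k\ge0$.

Take a smooth probability density $\rho$ supported in $(0,1/H)$, obtained by rescaling a fixed one. For $|t|\le2$, define

$$\mathcal U_t(V)=\int\rho(u)G_{t-u}(V)\,du,\qquad U(t,y)=\mathcal U_t(Y_0^y,\dots,Y_m^y).$$

The function $U$ depends on the forest, but not on the spare draws.

**Lemma 6.1.** *For every forest, on $[-2,2]\times\{y\}$ with $y$ arbitrary,*

$$\|U\|_*\le CR^{40},\qquad(\partial_t+\hat{\mathcal A})U\le CH\Theta,\qquad U\ge\tilde\varphi(y_0)-C\delta.\tag{16}$$

*For any two adapted processes,*

$$|\mathcal U_t(V)-\mathcal U_t(V')|\le\frac{CH}\delta\sum_{j=0}^m\int_0^6\mathbb E|V_j(s)-V_j'(s)|\,ds.\tag{17}$$

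*Proof.* Lemma 5.1 and (8) bound the order-$j$ brackets of $\tilde\varphi(Y_0)$ and $\Theta(Y)$ by $CR^j$. Conditional expectation does not increase a bracket. Apply (8) to (15), treating $t\le t_k$ as the time parameter. Since $\gamma_1=1$, the contributions of the at most $6H$ steps add:

$$[\Phi_k]_1\le CHR,\qquad[\Phi_k]_2\le CH^3R^2/\kappa,\qquad[\Phi_k]_3\le CH^5R^3/\kappa^2.$$

Each time derivative of $U$ falls on $\rho$ and costs a factor $CH$. As $H\le2R^5$ and $1/\kappa\le2R^6$, the first bound follows.

Put $F_{3H}=\tilde\varphi(y_0)$ and $F_k=\mathrm{smax}(\tilde\varphi(y_0),P_{1/H}F_{k+1}-\Theta)$. By the Markov property,

$$G_t(Y^y)=P_{t_k-t}F_k(y)\qquad(t_{k-1}<t\le t_k).$$

This function is annihilated by $\partial_t+\hat{\mathcal A}$ between grid times. Its jump at $t_k$ is $P_{1/H}F_{k+1}-F_k\le\Theta$. Convolution with $\rho\le CH$ proves the second bound.

The root coefficients in (6) are bounded by $CK$. Since $F_k\ge\tilde\varphi(y_0)$, we get $U\ge\tilde\varphi(y_0)-CK/\sqrt H$. The third bound follows from $K/\sqrt H\le\delta$.

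Finally, (15) gives

$$|G_t(V)-G_t(V')|\le\frac C\delta\sum_{k,j}\mathbb E|V_j(s_k)-V'_j(s_k)|.$$

Averaging over the grid shift proves (17). ∎

**Lemma 6.2.** *With $\mathcal U_0$ applied to the coordinates $0..m$ of $Z^x$,*

$$\int\mathcal U_0(Z^x)\,d\mu_0(x)\le\sup_{\tau\in\mathcal T_\delta}\mathbb E\varphi(p(x(\tau)))+C\sqrt\delta.$$

*Proof.* Start $Z$ from $\mu_0$ and fix $t\in(-1/H,0)$. Replacing smax by max in (15) lowers the value by at most $6\delta$. The resulting recursion is the Snell envelope for the payoff

$$\tilde\varphi(Z_0(\tau))-\sum_{0\le s_k<\tau}\Theta(Z(s_k)).$$

Let $\tau$ be an optimal grid stopping time. Let $\sigma$ be the first time that some $Z_j$, $j\in1..m$, reaches $-\delta$. The last constraint gives $\sigma\le1+2\delta$.

Consider the event that each of these coordinates oscillates by at most $\delta/2$ on every grid cell, including the initial partial cell. By the fourth-moment BDG inequality, it fails with probability at most $Cm/(H\delta^4)\le C\delta$.

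On this event, $\sigma$ does not lie in the initial cell, because $Z_j(0)\ge0$. If $\sigma<\tau$, the last grid time not after $\sigma$ incurs a penalty of at least 2, so the payoff is at most $-1$. The expected payoff is therefore at most

$$\mathbb E\tilde\varphi(Z_0(\tau\wedge\sigma))+C\delta.$$

Replacing $\tau\wedge\sigma$ by $\tau\wedge\sigma\wedge1\in\mathcal T_\delta$ moves the time by at most $2\delta$, and the expectation by at most $C\sqrt\delta$. ∎

## 7 Finite Moment Program

### 7.1 Choice of Parameters

Fix $M\ge\max(8,2q+1)$ such that

$$C_0^{40}(2/M)^{1/6}\le M^{-1/7}.$$

This is possible because $C_0$ does not depend on $M$. From now on, $M$ and $C_M$ depend only on $q$ and $L$.

Put $\varrho=(m+1)/\delta$. Let $K$ be the least integer with $M^{K/7}\ge\varrho^{41}$, and set $\Delta=\eta^{2/3}$ and $N=\lceil R^{82}\rceil$. Then

$$R^{40}\eta^{1/3}\le\delta,\qquad R^{40}/\sqrt N\le\delta.\tag{18}$$

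We also have $M^K\le C\varrho^{287}$ and $C_0^{40}\le M^{1/42}$. These give $R^{40}\le C\varrho^{47}$, $N\le C\varrho^{97}$ and, by (7), $S\le C\varrho^{862}$. The order condition of Lemma 4.1 therefore holds when $d\ge C\varrho^{4224}$.

### 7.2 Generator Estimate

Define

$$\Psi(t,x)=U(t,x^{\mathcal F}),\qquad w=\mathbb E_\theta\Psi.$$

Each $\Psi$ is $(S-2q)$-local, and $\|\Psi\|_*\le\|U\|_*\le CR^{40}$ by the chain rule.

**Lemma 7.1.** $\lambda(\mathcal Lw)\le C\delta$.

*Proof.* All derivatives of $U$ below are evaluated at $(t,x^{\mathcal F})$. Define

$$\check{\mathcal A}U=\sum_\omega\check f_\omega\partial_\omega U+\tfrac12\sum_{\omega,\omega'}(\check g_\omega\cdot\check g_{\omega'})\partial_\omega\partial_{\omega'}U.$$

The spare averages are unbiased and independent across nodes. Averaging over them gives

$$\mathbb E_{\rm spare}(\partial_t+\check{\mathcal A})U=\mathcal L\Psi+\frac1{4M^K}\sum_\omega\partial_\omega^2U\ \mathbb E|b\Gamma(x_J)-b'\Gamma(x_{J'})|^2.$$

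The last expectation is over two independent draws for the label of $\omega$. Each summand is an average of $S$-local functions bounded by $C\|\partial^2_\omega U\|_\infty$. Hence

$$\lambda(\mathcal Lw)\le\lambda\mathbb E(\partial_t+\check{\mathcal A})U+CR^{40}M^{-K}.\tag{19}$$

Every coordinate of $\xi-x^{\mathcal F}$ and $\xi'-x^{\mathcal F}$ has $L^3$ norm at most $C\sqrt\Delta$. Taylor expansion at both points gives, for every outcome of the draws,

$$\check{\mathcal A}U\le\hat{\mathcal A}U+\Delta^{-1}\mathbb E_\zeta|U(t,\xi')-U(t,\xi)|+CR^{40}\sqrt\Delta.\tag{20}$$

This inequality is local. Using (17), then $|a|\le\eta/2+a^2/(2\eta)$, and then (9), we obtain

$$\lambda\mathbb E|U(t,\xi')-U(t,\xi)|\le CR^6\eta.$$

Together with (16) and (18)–(20), this yields

$$\lambda(\mathcal Lw)\le CH\sum_{j=1}^m\Lambda\big((\mathcal B_N\vartheta)(x_j)\big)+C\delta.$$

By Chebyshev's inequality, $\mathcal B_N\vartheta\le128/(N\delta^2)$ on $[0,1]$. Since $x_j$ and $1-x_j$ lie in $\mathcal Q_1$, Markov–Lukács transfers this bound to $\Lambda$. The first term is thus at most $CHm/(N\delta^2)\le C\delta$. ∎

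### 7.3 Proof of Theorem 3.1

The polynomial $v=\mathcal B_Nw$ has degree at most $SN\le2d$. We estimate the three terms of (2).

*Terminal term.* By (16), the local principle and compatibility,

$$\Lambda_\tau(v)\ge\langle\mathcal B_N\tilde\varphi,\psi\rangle-C\delta\ge\langle\varphi,\psi\rangle-C\delta.$$

*Generator term.* Lemmas 4.1 and 7.1, with (18), give $\Lambda(\mathcal Lv)\le C\delta$.

*Initial term.* Lemma 4.1, (10), (17) and (18) give

$$v(0,x)\le w(0,x)+C\delta\le\mathcal U_0(Z^x)+C\delta.$$

Combining these estimates with Lemma 6.2,

$$\langle\varphi,\psi\rangle\le\sup_{\tau\in\mathcal T_\delta}\mathbb E\varphi(p(x(\tau)))+C\sqrt\delta.$$

The admissible functions $\varphi$ form a compact convex set. The stopped laws form a convex set because randomization is allowed. Sion's minimax theorem therefore gives

$$\inf_{\tau\in\mathcal T_\delta}\mathcal W\big(\psi,\ \mathrm{law}\ p(x(\tau))\big)\le C\sqrt\delta.$$

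Apply this with $(\delta/2C)^2$ in place of $\delta$, where $C\ge1$. The class of stopping times only shrinks, and the infimum becomes at most $\delta/2$. Undoing the normal form multiplies the required order by a constant. This proves the theorem. ∎

### 7.4 Computational Complexity

The relaxation has $O(n+m)$ semidefinite blocks of side at most $(n+2)^{d+q}$. For fixed $q,L,m,\delta$, its size at the order (3) is polynomial in $n$. The forest is used only in the analysis, so the SDPs of [1] need no modification.

The proof allows $c=10^4$. This value is not optimized. It settles how the order scales with $n$, but is not a practical rule for choosing $d$.

## 8 Extension to Noisy Boundaries

The inflation of $X$ can be removed when noise acts across the absorbing constraints.

**Theorem 8.1.** *Assume A1–A3. Suppose that, for some $\gamma\in(0,1]$, we have $|\nabla h_j(x)^Tg(t,x)|\ge\gamma$ whenever $t\in[0,1]$, $x\in X$ and $h_j(x)=0$. If $0<\delta\le\bar\delta$ and*

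$$d\ge C\left(\frac{m+1}{\gamma\delta}\right)^{3c},$$

*then Theorem 3.1 holds with $\tau\in\mathcal T_0$. Corollary 3.2 then holds with $p_c^*(0)$ and $p_r^*(0)$ in its upper bounds.*

*Proof.* Let $\tau\in\mathcal T_a$ with $a\le\bar\delta$, and put $s=a^{4/3}$. On $\{\sigma_0<1\}$, choose $j$ with $h_j(x(\sigma_0))=0$. Equation (4) gives

$$Z_j(\sigma_0+u)=b_0\cdot(W(\sigma_0+u)-W(\sigma_0))+E(u),$$

where $b_0$ is known at time $\sigma_0$ and $|b_0|\ge\gamma$. The drift is bounded, and the diffusion row changes by at most $C\sqrt u$ in $L^2$. Hence $\mathbb E\sup_{u\le s}E(u)^2\le Cs^2$.

If the Brownian term reaches $-2a$ by time $s$ while $|E|\le a$, then $\sigma_a\le\sigma_0+s$. The reflection principle and Markov's inequality give

$$\mathbb P(\sigma_a>\sigma_0+s)\le\frac{2a}{\gamma\sqrt s}+\frac{Cs^2}{a^2}\le\frac{Ca^{1/3}}\gamma.$$

It follows that

$$\mathbb E|p(x(\tau))-p(x(\tau\wedge\sigma_0))|\le C\sqrt s+Ca^{1/3}/\gamma.$$

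Apply Theorem 3.1 with accuracy $a=(\gamma\delta/C)^3$ for a sufficiently large $C$. ∎

## 9 Examples

### 9.1 Oscillator Networks

Consider the noisy Kuramoto model

$$d\phi_i=\Big(a_i+\sum_jA_{ij}\sin(\phi_j-\phi_i)\Big)dt+b_i\,dW_i.$$

In the states $(\cos\phi_i,\sin\phi_i)$, it is a cubic SDE whose trajectories stay in the cube. Assumption A1 holds uniformly when $|a_i|$, $|b_i|$ and $\sum_j|A_{ij}|$ are bounded. Corollary 3.2 applies with $m=0$. One order then gives a prescribed accuracy for networks of every size and topology.

### 9.2 Dependence on Accuracy

**Proposition 9.1.** *There is an instance with $n=1$, $m=0$ and $\epsilon=1/2$ for which*

$$p^*_{c,d}-p^*_c(0)\ge\frac\pi{12(d+2)^2}.$$

*Proof.* Take $f=g=0$, $p=x$, and let $\mu_0$ be the arcsine law. For symmetric laws, $\mathrm{ES}_{1/2}$ equals $\mathbb E|x|$, so $p_c^*(0)=2/\pi$.

Choose an even $k\in\{d+1,d+2\}$. The uniform law on the $k$ Chebyshev nodes matches $\mu_0$ up to degree $2k-1\ge2d$. Stopping at time 0 with this law is feasible at order $d$, and has value

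$$\frac1{k\sin(\pi/2k)}\ge\frac2\pi+\frac\pi{12k^2}.\qquad∎$$

### 9.3 Dependence on Absorbing Constraints

**Proposition 9.2.** *If $2d<\sqrt{m/6}$, there is an instance of A1–A3 with $q=L=1$ whose order-$d$ mean bound is at least $2/3$, although $\mathbb Ep(x(\tau))\le\delta$ for all $\tau\in\mathcal T_\delta$.*

*Proof.* Nisan and Szegedy [17] show that approximating the indicator of $\mathbf1=(1,\dots,1)$ within $1/3$ on $\{0,1\}^m$ requires degree at least $\sqrt{m/6}$. By linear programming duality, some signed measure of total variation 1 annihilates all polynomials of degree at most $2d$ and gives $\mathbf1$ mass at least $1/3$.

Double its negative and positive parts to obtain probability laws $\mu_0$ and $\mu_0'$. Their moments agree up to degree $2d$, while $\mu_0(\mathbf1)=0$ and $\mu_0'(\mathbf1)\ge2/3$.

Take $dx_j=-dt$ and $h_j=x_j$ for $j\in1..m$. Let $p$ be an additional clock state started at 0. Under $\mu_0$, we have $\sigma_\delta=\delta$. Under $\mu_0'$, stop at time 1 if the start is $\mathbf1$, and at time 0 otherwise. The resulting measures are feasible for the order-$d$ relaxation with data $\mu_0$, and have value at least $2/3$. ∎

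### 9.4 Free Initial Law

Remark 4 of [1] proposes optimizing the initial law as well. This variant has no dimension-free rate.

**Proposition 9.3.** *If $\mu_0$ is optimized over $[-1,1]^n$, the mean relaxation can have error at least $1/2$ at orders proportional to $n$, even with $f=g=0$ and $m=0$.*

*Proof.* The random 3XOR lower bound [8, 9] provides an average $p$ of signed multilinear cubic monomials with $\max_{\{\pm1\}^n}p\le1/2$. It also provides a functional $\tilde{\mathbb E}$ of degree $\Omega(n)$ that is nonnegative on squares, vanishes on multiples of each $1-x_i^2$, and satisfies $\tilde{\mathbb E}1=\tilde{\mathbb E}p=1$.

By multilinearity, $p\le1/2$ on the whole cube. Use $\tilde{\mathbb E}$ as the initial functional, with $\Lambda=0$ and $\Lambda_\tau(v)=\tilde{\mathbb E}v(0,\cdot)$. This point is feasible and has value 1. ∎

## 10 Conclusion

For polynomial SDEs with bounded row norms and a given initial law, the order needed by the chance-peak hierarchy is polynomial in the inverse accuracy and the number of absorbing constraints. It does not depend on the number of states. The proof rounds the whole terminal law of $p$, so it treats the mean, tail bounds and ES at once.

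The best exponent remains open. The argument also does not cover the switched and discrete-time systems of [1].

## References

1. J. Miller, M. Tacchi, M. Sznaier, A. Jasour, "Peak Value-at-Risk estimation of stochastic processes using occupation measures," arXiv:2303.16064.
2. M. J. Cho, R. H. Stockbridge, "Linear programming formulation for optimal stopping problems," *SIAM J. Control Optim.* 40, 2002.
3. J. Miller, N. Schmid, M. Tacchi, D. Henrion, R. S. Smith, "Peak time-windowed risk estimation of stochastic processes," arXiv:2404.06961.
4. M. Korda, D. Henrion, C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," *Systems Control Lett.* 100, 2017.
5. C. Schlosser, M. Tacchi, A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436.
6. C. Schlosser, M. Tacchi, "Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy," arXiv:2403.05934.
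7. C. Schlosser, M. Korda, "Sparse moment-sum-of-squares relaxations for nonlinear dynamical systems with guaranteed convergence," arXiv:2012.05572.
8. D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.* 259, 2001.
9. G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," *FOCS*, 2008.
10. W. E, M. Hutzenthaler, A. Jentzen, T. Kruse, "Multilevel Picard iterations for solving smooth semilinear parabolic heat equations," arXiv:1607.03295.
11. M. Hutzenthaler, T. Kruse, T. A. Nguyen, "Multilevel Picard approximations for McKean–Vlasov stochastic differential equations," *J. Math. Anal. Appl.* 507, 2022.
12. W. Fernandez de la Vega, C. Kenyon-Mathieu, "Linear programming relaxations of maxcut," *SODA*, 2007.
13. E. de Klerk, M. Laurent, P. A. Parrilo, "A PTAS for the minimization of polynomials of fixed degree over the simplex," *Theoret. Comput. Sci.* 361, 2006.
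14. M. Laurent, L. Slot, "An effective version of Schmüdgen's Positivstellensatz for the hypercube," *Optim. Lett.* 17, 2023.
15. Y. Chen, D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.
16. N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.
17. N. Nisan, M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity* 4, 1994.
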